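# THE PRICE OF INVARIANCE IN THE CLASSIFICATION PROBLEM

Claude

*Autonomous unpublished manuscript*

We show how to replace an arbitrary classification rule by one that uses only the coordinatewise ranks of the data, and we find what the replacement costs. Suppose the distribution has a density satisfying a bounded variation condition, and the posterior probability stays away from ½. Then, in every dimension, the excess risk of the new rule with $n$ observations is at most twice that of the old rule with $n/2$, plus $O(n^{-2/3})$. The exponent cannot be improved at any such distribution whose classes meet sharply along an oblique surface, even by a rank rule designed for that distribution. If the density is also sufficiently smooth on each side of a smooth surface, a single rank rule is asymptotically as good, on average over $n$, as the best rank rule that knows the distribution. The constructions are not computationally practical.

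**1. Introduction and summary.** This paper concerns what is lost in nonparametric classification when the scales of measurement are discarded. Our starting point is the work of Gordon and Olshen (1978). Following Anderson (1966), they stressed that the classification problem is unchanged by strictly monotone transformations of the axes. They then modified the partitioning rules of Friedman (1977) and others to obtain rules that share this invariance and approach the Bayes risk for all parent distributions. So invariance costs nothing in the limit. Their theorem leaves open whether an invariant rule can keep pace with a kernel method, a linear discriminant, or any other rule that uses the numerical values of the data.

Later work has treated particular rules and particular models. Devroye, Györfi and Lugosi (1996) describe consistent invariant rules of nearest neighbor and partitioning type. Chatterjee and Goswami (2021) and Xu, Ghosh and Tan (2026) study the risk of empirically optimal trees. Zhao and Wegkamp (2014) treat classification in Gaussian copula models. For regular semiparametric models, Hallin and Werker (2003) and Hoff, Niu and Wellner (2014) relate the information in the ranks to efficiency bounds. Results of Hunt–Stein type, such as that of Yu and Chow (1991), compare maximal risks over an invariant family. We know of no earlier result that compares an arbitrary classification rule with an invariant one at each distribution of a nonparametric class.

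(1.01) *Notation.* The training sample $\mathcal D$ consists of $n$ independent copies of a pair $(X,Y)$ with law $P$ on $\mathbb R^d\times\{0,1\}$. Put
$$\eta(x)=P(Y=1\mid X=x),\qquad \kappa=|2\eta-1|,\qquad T_B=I_{\{\eta>1/2\}}.$$
A *rule* is a measurable function $T(x;\mathcal D)\in[0,1]$, the probability of assigning $x$ to class 1. Its *excess risk* is
$$e_n(T,P)=E|T-Y|-E|T_B-Y|=E\,\kappa(X)|T-T_B|.$$
Rounding $T$ to 0 or 1 at most doubles this quantity. Let $\psi(\theta)=P\{\kappa(X)<\theta\}$. We say that $P$ has a *gap* $\theta>0$ if $\psi(\theta)=0$.

A rule is *invariant* if $T(\phi x;\phi\mathcal D)=T(x;\mathcal D)$ whenever $\phi$ acts on each coordinate by a strictly monotone function. Its excess risk is then the same under $P$ and under the law $P^\phi$ of $(\phi X,Y)$. We write $e_n^*(P)$ for the infimum of $e_n(T,P)$ over all invariant rules, including those built with full knowledge of $P$. Unless stated otherwise, $C$ is an absolute constant whose value may change.

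(1.02) *Regular laws.* Suppose $X$ has a Lebesgue density. For an axis $j$, let $h$ be the density of the $j$th coordinate. Let $k_t$ be the conditional density of the other coordinates and $Y$, given that the $j$th coordinate is $t$. We call $P$ *$V$-regular* if, for every axis and for suitable versions of these densities:

(a) $(1+|t|)h(t)^{1/2}$ has total variation at most $V$;

(b) there are countably many disjoint intervals $I_i$, with probabilities $q_i>0$ summing to 1, such that $\sum_i(1+V_i)q_i^{1/3}\le V$, where $V_i$ is the length in $L^1$ of the curve $t\mapsto k_t$, $t\in I_i$.

Necessarily $V\ge1$. A law is *regular* if it is $V$-regular for some $V$. Examples are densities of bounded variation on a cube whose marginal densities are bounded away from zero, pairs of nonsingular normal populations, and a nonsingular normal population divided by a hyperplane. The density may jump and may vanish.

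(1.03) *Oblique edges.* Let $d\ge2$, and let $p(x,y)$ be the density of $P$. We say that $P$ has an *oblique edge* if the following holds after renaming axes and classes. There are an open box $I\times O\subset\mathbb R\times\mathbb R^{d-1}$, a nonconstant $C^1$ function $b:O\to I$, and $c>0$ such that, for $x=(x_1,x')$ in the box, $p(x,1)-p(x,0)$ is at least $c$ when $x_1>b(x')$ and at most $-c$ when $x_1<b(x')$.

Our principal result is Theorem (4.01). It attaches to every rule $T$ an invariant rule $T^*$ such that, for every $V$-regular $P$ with gap $\theta$,
$$e_n(T^*,P)\le 2e_{\lfloor n/2\rfloor}(T,P)+C\,dV\theta^{-1}n^{-2/3}.\tag{1.04}$$
Nothing is assumed about $T$, and $T^*$ does not depend on $P$, $V$ or $\theta$. The factor 2 and the fraction ½ can be brought arbitrarily near 1 by enlarging $C$. The theorem also covers regular laws with no gap.

Because $T^*$ is invariant, the right side of (1.04) may be evaluated at any $V$-regular $P^\phi$. Thus $T^*$ competes with $T$ as applied in the most favorable regular scales, an aim similar to that of Breiman and Friedman (1985) for additive regression.

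Theorem (4.02) is a converse that holds one distribution at a time. For every regular law with a gap and an oblique edge, the two theorems give
$$e_n^*(P)\asymp n^{-2/3}.\tag{1.05}$$
The lower bound applies to every tree or ensemble of trees that is grown from ranks and cuts at sample points, however it is tuned.

(1.06) *Minimax rates.* Let $\mathcal P$ be any class of $V$-regular laws with gap $\theta$, at least one of which has an oblique edge. Let $M_n$ be its minimax excess risk, and $M_n^*$ the same quantity for invariant rules. By (1.04) and (1.05), there are positive constants for which
$$\max(M_n,\,c_1n^{-2/3})\le M_n^*\le 2M_{\lfloor n/2\rfloor}+c_2n^{-2/3}.$$
For instance, let $X$ be uniform on the unit cube, $d\ge2$, and let $Y$ be the indicator of $\{x_1>b(x')\}$, reversed with a fixed probability less than ½. Let $b$ range over the functions into $[\frac14,\frac34]$ in a Hölder ball of order $\gamma\ge1$ and radius at least 1. It is known that $M_n\asymp n^{-\gamma/(\gamma+d-1)}$; see Korostelev and Tsybakov (1993) and Massart and Nédélec (2006). Hence invariant rules attain the minimax rate exactly when $\gamma\le2(d-1)$.

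In Section 2 we construct $T^*$. We repeatedly substitute artificial order statistics for the true ones, a device used for rank tests by Bell and Doksum (1965). One of the resulting data sets is distributed exactly as a sample from $P$, and its place in the list is controlled by a Kullback–Leibler information. We run $T$ on all the data sets and pool the answers. Section 3 contains the main estimate: for regular laws, that information is only of order $n^{1/3}$. Section 4 draws the conclusions and proves the lower bounds. Section 5 gives an asymptotically best invariant rule for piecewise smooth laws, and Section 6 treats regression.

**2. Making a rule invariant.** No assumption is made on $P$ in this section.

(2.01) Put $N=n+1$, and let $(X_i,Y_i)$, $i\le N$, be independent with law $P$. Let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{Nj}$, ties being broken at random. Let $\rho$ consist of all ranks and all labels. Let $S$ be the $d\times N$ array whose $j$th row lists the $j$th coordinates in increasing order. For any $d\times N$ array $s$, define
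$$X_i(s)=(s_{1,R_{i1}},\dots,s_{d,R_{id}}),$$
so that $X_i(S)=X_i$. Fix a probability $\Pi$ on arrays that is unchanged when any one row is reversed. With KL denoting Kullback–Leibler divergence, put
$$D(P)=E\,\mathrm{KL}\big(\mathrm{Law}(S\mid\rho),\,\Pi\big).$$

(2.02) *Pooling.* Fix $1\le m\le n$, and let $t$ run through the last $m+1$ indices $N-m,\dots,N$. Suppose that for each $k$ in a countable set we have forecasts $f_{kt}\in[0,1]$ of $Y_t$, and a weight $\pi_k>0$, with $\sum\pi_k=1$. Let $\lambda$ range over $\frac12,\frac14,\dots$, and start with $w_{k\lambda}=\lambda\pi_k$. At time $t$ forecast
$$p_t=\sum\lambda w_{k\lambda}f_{kt}\Big/\sum\lambda w_{k\lambda}.$$
Then multiply each $w_{k\lambda}$ by $1+\lambda r_{kt}$, where $r_{kt}=|p_t-Y_t|-|f_{kt}-Y_t|$. This method of pooling is taken from Gaillard, Stoltz and van Erven (2014) and Koolen and van Erven (2015).

(2.03) *The rule $T^*$.* Let $T$ be a rule for $n-m$ observations.

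(a) Insert the test point into the training sequence at a position $\tau$ chosen uniformly from $N-m,\dots,N$. Compute the ranks.

(b) Draw $S^1,S^2,\dots$ independently from $\Pi$. For each $k$, train $T$ on $(X_i(S^k),Y_i)$, $i\le n-m$, and let $f_{kt}$ be its value at $X_t(S^k)$.

(c) Pool these forecasts with $\pi_k=1/(k(k+1))$. Assign the test point to class 1 with probability $p_\tau$.

Only labels preceding position $\tau$ are used. Formally, $T^*$ is the average of $p_\tau$ over all the auxiliary randomness.

(2.04) PROPOSITION. *The rule $T^*$ is invariant. For every $P$ and all $\varepsilon,\theta\in(0,1]$,*
$$e_n(T^*,P)\le(1+\varepsilon)e_{n-m}(T,P)+\varepsilon\theta\psi(\theta)+C\,\frac{D(P)+\log(2/\varepsilon\theta)}{\varepsilon\theta m}.$$

We need two lemmas. The first, with its proof, is due to Li and El Gamal (2018), following Harsha, Jain, McAllester and Radhakrishnan (2010). The second adapts an argument of Koolen, Grünwald and van Erven (2016) to a competitor chosen after the labels are seen.

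(2.05) LEMMA. *If $D(P)<\infty$, there is a random index $J$ such that $(S^J,\rho)$ has the law of $(S,\rho)$ and $E\log J\le D(P)+1$.*

(2.06) LEMMA. *In (2.02), let the $f_{kt}$ be functions of $X_1,\dots,X_N$, of $Y_1,\dots,Y_{n-m}$, and of variables independent of the sample. Let $J$ be any random index. Write $\langle\cdot\rangle$ for the expectation of the average over $t$, and put*
$$A=\big\langle|p_t-Y_t|-|T_B(X_t)-Y_t|\big\rangle,\qquad e=\big\langle|f_{Jt}-Y_t|-|T_B(X_t)-Y_t|\big\rangle.$$
*If $e\ge0$, then for all $\varepsilon,\theta\in(0,1]$,*
$$A\le(1+\varepsilon)e+\varepsilon\theta\psi(\theta)+C\,\frac{E\log(1/\pi_J)+\log(2/\varepsilon\theta)}{\varepsilon\theta m}.$$

PROOF OF (2.05). Condition on $\rho$, and let $g$ be the density of $\mathrm{Law}(S\mid\rho)$ with respect to $\Pi$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent unit Poisson process. Let $J$ minimize $\Gamma_k/g(S^k)$, and call the minimum $\Theta$.

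The pairs $(\Gamma_k/g(S^k),S^k)$ with $g(S^k)>0$ form a Poisson process of intensity $dt\times g\,d\Pi$. Hence $S^J$ has law $g\,d\Pi$, and $\Theta$ is an independent standard exponential variable. Given $\Theta$ and $S^J$, the other pairs $(\Gamma_k,S^k)$ form a Poisson process of intensity at most $dt\times d\Pi$. So $J-1$ has conditional mean at most $\Theta g(S^J)$. By Jensen's inequality,
$$E(\log J\mid\rho)\le\int g\log(1+g)\,d\Pi\le\int g\log g\,d\Pi+1.\qquad\square$$

PROOF OF (2.06). The loss is affine in the forecast, so $\sum\lambda w_{k\lambda}r_{kt}=0$ at each step. The weights therefore always sum to 1, and none exceeds 1. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we have, for all $k$ and $\lambda$,
$$\sum_t r_{kt}\le\lambda\sum_t r_{kt}^2+\lambda^{-1}\log(1/\lambda\pi_k).\tag{2.07}$$
Fix the $\lambda$ for which $x=\lambda/\theta$ lies in $(\varepsilon/16,\varepsilon/8]$. Put
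$$z=\frac{E\log(1/\lambda\pi_J)}{\lambda(m+1)},\qquad\Delta_{kt}=|f_{kt}-T_B(X_t)|,\qquad B=\langle\kappa(X_t)\Delta_{Jt}\rangle.$$
Every $\Delta\in[0,1]$ satisfies $\Delta\le\kappa\Delta/\theta+I_{\{\kappa<\theta\}}$. Also $A=\langle\kappa(X_t)|p_t-T_B(X_t)|\rangle$, because $p_t$ does not involve $Y_t$. Thus
$$\langle\Delta_{Jt}\rangle\le B/\theta+\psi(\theta),\qquad\langle|p_t-T_B(X_t)|\rangle\le A/\theta+\psi(\theta).$$
As $r_{Jt}^2\le|p_t-T_B(X_t)|+\Delta_{Jt}$, inequality (2.07) gives
$$A\le e+x(A+B)+2\lambda\psi(\theta)+z.\tag{2.08}$$

It remains to bound $B$. Condition on all the variables on which the forecasts are allowed to depend. For fixed $k$, the variables $\xi_{kt}=|f_{kt}-Y_t|-|T_B(X_t)-Y_t|$ are then independent, take the values $\pm\Delta_{kt}$, and have means $\kappa(X_t)\Delta_{kt}$. By Hoeffding's lemma,
$$Z_k=\exp\sum_t\big\{\lambda(\kappa(X_t)\Delta_{kt}-\xi_{kt})-\lambda^2\Delta_{kt}/2\big\}$$
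has mean at most 1. Since $\pi_JZ_J\le\sum\pi_kZ_k$, Jensen's inequality gives $E\log Z_J\le E\log(1/\pi_J)$. Therefore
$$B\le e+xB/2+\lambda\psi(\theta)/2+z,$$
and so $B\le2(e+\lambda\psi(\theta)+z)$. Substituting in (2.08) and using $x\le\frac18$, we get $A\le(1+4x)e+3\lambda\psi(\theta)+2z$. This implies the lemma. □

PROOF OF (2.04). A strictly monotone transformation of an axis preserves or reverses its ranks. Reversing them has the same effect as reversing a row of every $S^k$, which leaves the law of the list unchanged. So $T^*$ is invariant.

For each value of $\tau$, the sequence in (2.03a), with the label of the test point included, is a sample from $P$. Hence $e_n(T^*,P)$ is the quantity $A$ of (2.06). We may assume $D(P)<\infty$. With $J$ as in (2.05), the pairs $(X_i(S^J),Y_i)$, $i\le N$, are independent with law $P$. It follows that $e=e_{n-m}(T,P)$. Finally, $E\log(1/\pi_J)\le2D(P)+3$. □

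**3. The information in the scales.** The array $S$ has $dN$ entries, and when the density jumps the ranks and labels impose sharp constraints on them. Nevertheless $D(P)$ can be made small, simultaneously for all regular laws.

(3.01) PROPOSITION. *There is a $\Pi$ as in (2.01), depending only on $N$ and $d$, such that $D(P)\le C\,dVN^{1/3}$ for every $V$ and every $V$-regular $P$.*

The proof rests on two lemmas. The first is the heart of the matter. The second uses the familiar device of mixing over a net, as in Yang and Barron (1999). We write $\mathcal I$ for mutual information, $\mathcal H$ for entropy, and $\|\cdot\|$ for the $L^1$ norm.

(3.02) LEMMA. *Let $(U_i,W_i)$, $i\le N$, be independent, with $U_i$ uniform on $(0,1)$. Given $U_i=u$, let $W_i$ have density $k_u$, where the curve $u\mapsto k_u$ has length $v$ in $L^1$. Let $\mathbf U=(U_{(1)},\dots,U_{(N)})$ be the order statistics, and let $\mathbf W$ list the $W_i$ in the corresponding order. Then*
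$$\mathcal I(\mathbf U;\mathbf W)\le C(1+v)N^{1/3}.$$

(3.03) LEMMA. *There is a probability $Q$ on $\mathbb R^N$ such that $\mathrm{KL}(h^{\otimes N},Q)\le CVN^{1/3}$ for every $V\ge1$ and every density $h$ satisfying (1.02a).*

PROOF OF (3.02). Let $l=\lceil N^{2/3}\rceil$, so that $l\le N$ and $l^3\le8N^2$. Divide $(0,1)$ into $l$ equal bins, and let $b_r$ be the number of the bin containing $U_{(r)}$. We shall record a few of the $b_r$ and use them to guess the rest.

Call a rank an *anchor* if it is a multiple of $l$ or equals $N$. There are at most $2N^{1/3}$ anchors. Let $G$ list $b_r$ at the anchors. A sum of at most $l$ consecutive spacings has variance at most $l/N^2\le8/l^2$. So the first entry of $G$ and its successive differences are integer variables of bounded variance, and hence of bounded entropy. Thus
$$\mathcal H(G)\le CN^{1/3}.\tag{3.04}$$

For a rank $r$, let $r'$ be the first anchor with $r'\ge r$. Let $\hat b_r$ be the element of $\{1,\dots,l\}$ nearest to $b_{r'}-\lfloor l(r'-r)/N\rfloor$. This guess is a function of $G$. Its error $\delta_r=|b_r-\hat b_r|$ satisfies
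$$\delta_r\le2+l\,\big|U_{(r')}-U_{(r)}-(r'-r)/N\big|.$$
Let $r(i)$ be the rank of $U_i$. We claim that
$$E\{(1+\delta_{r(i)})^3\mid U_i\}\le C.\tag{3.05}$$

Given $U_i$, the other $N-1$ points, less $U_i$ and reduced modulo 1, are independent and uniform. Call their order statistics $\zeta_a$, with $\zeta_0=0$. For $r=r(i)$ we have $U_{(r')}-U_{(r)}=\zeta_{r'-r}$. Hence $\delta_{r(i)}\le2+lM$, where $M=\max_{a<l}|\zeta_a-a/N|$. Represent $\zeta_a$ as $\Gamma_a/\Gamma_N$, where the $\Gamma_a$ are partial sums of standard exponential variables. Then $\Gamma_N$ is independent of $M$, and
$$\Gamma_NM\le\max_{a<l}|\Gamma_a-a|+(l/N)|\Gamma_N-N|.$$
By Doob's inequality the right side has $L^4$ norm at most $Cl^{1/2}$. So $lM$ has $L^4$ norm at most $Cl^{3/2}/N\le C$, which proves (3.05).

Next let $\bar k_b$ be the average of $k_u$ over bin $b$, and define densities
$$g_b=\sum_s2^{-|s-b|}\bar k_s\Big/\sum_s2^{-|s-b|}.$$
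The denominator lies between 1 and 3. Given $\mathbf U$, the entries of $\mathbf W$ are independent with densities $k_{U_{(r)}}$. We compare this law with the product of the $g_{\hat b_r}$, which depends only on $G$, and obtain
$$\mathcal I(\mathbf U;\mathbf W)\le\mathcal H(G)+\mathcal I(\mathbf U;\mathbf W\mid G)\le\mathcal H(G)+\sum_rE\,\mathrm{KL}(k_{U_{(r)}},g_{\hat b_r}).\tag{3.06}$$

Suppose $k,\bar k,g$ are densities with $\bar k\le\Lambda g$. Split $\log(k/g)$ into $\log(k/\bar k)$ and $\log(\bar k/g)$. Use $\log y\le y-1$ on the first part. On the second, use $k\le|k-g|+g$ and $g\log^+(\bar k/g)\le|\bar k-g|$. The result is
$$\mathrm{KL}(k,g)\le\int\frac{(k-\bar k)^2}{\bar k}+\|k-g\|\log\Lambda+\|\bar k-g\|.\tag{3.07}$$
We apply this to the $r$th term of (3.06), with $\bar k=\bar k_{b_r}$ and $\Lambda=3\cdot2^{\delta_r}$.

Let $v_b$ be the length of the curve over the closure of bin $b$ in $(0,1)$, so that $\sum v_b=v$. For points $u_1<\dots<u_s$ of the bin, the largest of the functions $|k_{u_a}-k_{u_{a'}}|$ is at most $\sum|k_{u_{a+1}}-k_{u_a}|$, whose integral is at most $v_b$. Passing to the essential supremum, we find a function $o_b$ with $\int o_b\le v_b$ that dominates each $|k_u-k_{u'}|$ almost everywhere. It then dominates each $|k_u-\bar k_b|$ as well.

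The average of $|k_u-\bar k_b|$ over the bin is at most $2\bar k_b$. So the average of $\int(k_u-\bar k_b)^2/\bar k_b$ is at most $2v_b$. Summing over the unordered observations, we see that the first terms of (3.07) contribute at most $2Nv/l$ to (3.06).

Each of the two norms in (3.07) is at most the weighted average over $s$, with the weights defining $g_{\hat b_r}$, of the sum of the $v_z$ for $z$ between $b_r$ and $s$ inclusive. For such $z$ we have $|s-\hat b_r|\ge|z-b_r|-\delta_r$. The coefficient of $v_z$ is therefore at most
$$\min\big(1,\;4\cdot2^{\delta_r-|z-b_r|}\big)\le C\,\frac{(1+\delta_r)^2}{(1+|z-b_r|)^2}.$$
Put $\mu(b)=\sum_zv_z(1+|z-b|)^{-2}$, and note that $\sum_b\mu(b)\le Cv$. The last two terms of (3.07) total at most $C(1+\delta_r)^3\mu(b_r)$. The bin of $U_i$ is uniformly distributed, so by (3.05) these terms contribute at most $CNv/l$ to (3.06).

Since $N/l\le N^{1/3}$, the lemma now follows from (3.04). □

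PROOF OF (3.03). Let $\nu$ be the probability with density $h_0(t)=\frac12(1+|t|)^{-2}$, and put $g=(h/h_0)^{1/2}$. This function has norm 1 in $L^2(\nu)$ and variation at most $2^{1/2}V$. So it is a difference of two nondecreasing functions with values in $[0,5V]$.

Monotone functions into $[0,1]$ can be covered by $\exp(C/\varepsilon)$ brackets of size $\varepsilon$ in $L^2(\nu)$ (van der Vaart and Wellner (1996), Theorem 2.7.5). Hence the possible $g$ can be covered by $\exp(CV/\varepsilon)$ such brackets. Take $\varepsilon=N^{-1/3}$.

If $\bar g$ is the upper end of a bracket containing $g$, its norm $z$ lies in $[1,1+\varepsilon]$. The density $\bar h=\bar g^2h_0/z^2$ satisfies $h\le4\bar h$ and $\int(h^{1/2}-\bar h^{1/2})^2\le4\varepsilon^2$. Consequently
$$\mathrm{KL}(h,\bar h)\le\int(h-\bar h)^2/\bar h\le36\varepsilon^2.$$
For each integer $V$, divide the weight $2^{-V}$ equally among the corresponding measures $\bar h^{\otimes N}$. Let $Q$ be the resulting mixture. Retaining one term of the mixture gives
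$$\mathrm{KL}(h^{\otimes N},Q)\le\lceil V\rceil\log2+CV/\varepsilon+36N\varepsilon^2\le CVN^{1/3}.\qquad\square$$

PROOF OF (3.01). Draw a vector from $Q$, and sort it upward or downward according to the toss of a fair coin. Call the resulting law $\Pi_0$. Under $\Pi$, let the rows be independent with law $\Pi_0$.

Write $S_j$ for the $j$th row of $S$ and $S_{-j}$ for the other rows. By the chain rule, and because further conditioning can only increase an expected divergence from a fixed law,
$$D(P)\le\sum_j\big\{\mathrm{KL}(\mathrm{Law}(S_j),\Pi_0)+\mathcal I(S_j;\rho,S_{-j})\big\}.$$
By (3.03), the first term in braces is at most $\log2+CVN^{1/3}$.

For the second, let $\mathbf W$ list the remaining coordinates and the labels in increasing order of the $j$th coordinate. The pair $(\rho,S_{-j})$ is a function of $\mathbf W$ and the ranks on axis $j$. Those ranks are independent of $(S_j,\mathbf W)$. So the second term is at most $\mathcal I(S_j;\mathbf W)$.

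Let $N_i$ be the number of entries of $S_j$ in the interval $I_i$ of (1.02b). Given these counts, the blocks belonging to different intervals are independent. Lemma (3.02) applies to each block after a probability integral transformation. Thus
$$\mathcal I(S_j;\mathbf W)\le\sum_i\big\{\mathcal H(N_i)+C(1+V_i)EN_i^{1/3}\big\}.$$
A nonnegative integer variable with mean $y$ has entropy at most $\log(1+y)+y\log(1+1/y)\le Cy^{1/3}$. Also $EN_i^{1/3}\le(Nq_i)^{1/3}$. By (1.02b), the sum is at most $CVN^{1/3}$. □

**4. The price of invariance.** From now on $T^*$ is built with the $\Pi$ of (3.01).

(4.01) THEOREM. *Let $1\le m\le n$, and let $T$ be any rule for $n-m$ observations. The invariant rule $T^*$ depends only on $T$, $n$, $m$ and $d$. For every $V$, every $V$-regular $P$, and all $\varepsilon,\theta\in(0,1]$,*
$$e_n(T^*,P)\le(1+\varepsilon)\,e_{n-m}(T,P)+\varepsilon\theta\psi(\theta)+\frac{C\,dVn^{1/3}}{\varepsilon\theta m}.$$

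PROOF. If $\varepsilon\theta<1/n$, the last term exceeds 1. Otherwise $\log(2/\varepsilon\theta)\le Cn^{1/3}$, and we apply (2.04) and (3.01). □

Taking $m=\lceil n/2\rceil$ and $\varepsilon=1$ gives (1.04). If instead of a gap we have $\psi(\theta)=O(\theta^\alpha)$, the choice $\theta=n^{-2/(6+3\alpha)}$ makes the additive terms $O(n^{-\beta})$, where
$$\beta=\frac23\cdot\frac{1+\alpha}{2+\alpha}.$$
The case $\alpha=0$, $\beta=\frac13$ covers every regular law.

(4.02) THEOREM. *Let $P$ be regular and have an oblique edge. There is a $c(P)>0$ such that*
$$e_n(T,P)\ge c(P)\,n^{-2/3}$$
*for every $n\ge1$ and every rule $T$ invariant under strictly increasing transformations of the axes.*

Together with (1.04) applied to $T=T_B$, this proves (1.05).

PROOF. Constants in this proof depend on $P$. We shall move a short piece of the edge by a monotone transformation too slight to be detected.

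Some partial derivative of $b$ is nonzero somewhere. By the inverse function theorem, the image of Lebesgue measure under $b$ dominates a positive multiple of Lebesgue measure on an interval $I'\subset I$. On $I$ the first marginal density is bounded below, by (1.03), and above, by (1.02a). We may therefore shrink $I'$ to lie inside one interval of (1.02b), so that the curve $k_t$ has finite length $v$ over $I'$.

Transform the first axis by its distribution function on $I'$, extended linearly outside. This leaves the risk of $T$ unchanged and makes the marginal density equal to 1 on the new interval, which we again call $I'$. The bounds on the image measure and on $p(x,1)-p(x,0)$ persist with new constants.

Divide $I'$ into $M=\lceil n^{1/3}\rceil$ intervals of equal length $w$. Over at least half of them the curve has length at most $2v/M$. Fix one of these, and let $\delta=\sigma n^{-2/3}$, with $\sigma$ small enough that $\delta\le w/6$. Let $\phi$ be the continuous map that is the identity off this interval, translates its middle third by $\delta$, and is linear on each outer third. We let $\phi$ act on the first coordinate only.

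Let $P'$ have the first marginal of $P^\phi$ and the conditional densities $k_t$ of $P$. The two marginal densities differ only on the chosen interval, and there by at most $6\delta/w$. Hence $\mathrm{KL}(P',P)\le36\delta^2/w$. Since $0\le\phi(t)-t\le\delta$, the total variation distance between $P'$ and $P^\phi$ is
$$\tfrac12\int\|k_{\phi(t)}-k_t\|\,dt\le\delta v/M.$$
By Pinsker's inequality, the total variation distance between the laws of $\mathcal D$ and $\phi\mathcal D$ is at most
$$(18n\delta^2/w)^{1/2}+n\delta v/M.$$
This is bounded by a constant times $\sigma$, uniformly in $n$. Choose $\sigma$ so that it is at most ½. Invariance now gives, for every $x$,
$$ET(x;\mathcal D)+E\{1-T(\phi x;\mathcal D)\}=1+ET(\phi x;\phi\mathcal D)-ET(\phi x;\mathcal D)\ge\tfrac12.\tag{4.03}$$

Let $F$ be the set of $x$ with $x'\in O$, with $x_1$ in the middle third, and with $b(x')-\delta<x_1<b(x')$. Its volume is at least a constant times $\delta w$. The map $\phi$ translates $F$ across the edge while keeping its first coordinate within the chosen interval. Thus $T_B=0$ on $F$ and $T_B=1$ on $\phi F$. On both sets $|p(x,1)-p(x,0)|$ is bounded below.

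Integrating (4.03) over $F$ shows that $F\cup\phi F$ contributes at least a constant times $\delta w$ to the excess risk. These sets are disjoint for different intervals, and there are at least $M/2$ of them. The total is at least a constant times $\delta$. □

The exponent $\beta$ is also best possible, although here we prove this only in the worst case over $P$.

(4.04) PROPOSITION. *Let $d\ge2$ and $0\le\alpha<\infty$. There are $V$ and $c>0$ such that, for all large $n$, some finite family of $V$-regular laws with $\psi(\theta)\le\theta^\alpha$ has the following properties. One rule has excess risk at most $\exp(-cn^{1/3})$ throughout the family. Every invariant rule has excess risk at least $cn^{-\beta}$ at some member.*

PROOF. Put $a=n^{-2/(6+3\alpha)}$, $q=a^\alpha$ and $K=\lfloor\sigma n^{1/3}\rfloor$, where $\sigma\le1$ is a small constant. For $\omega\in\{-1,1\}^K$, define $Q_\omega$ as follows. The point $X$ is uniform on the unit cube. On the stripe $\{(k-1)/K<x_1\le k/K,\ x_2\le q\}$ we put $\eta=(1+a\omega_k)/2$, and off the stripes $\eta=0$. Then $\psi(\theta)\le\theta^\alpha$. Since $Kaq\le1$, each curve in (1.02b) has length at most 2.

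Samples from two laws that differ in one $\omega_k$ have Hellinger affinity at least $(1-qa^2/K)^n$. This is bounded away from 0, because $nqa^2=n^{1/3}$. At each point of the $k$th stripe, the two probabilities of disagreeing with the Bayes rule sum to at least half the squared affinity. Averaging over $\omega$, as in Assouad's lemma, shows that every rule has excess risk at least a constant times $aq=n^{-\beta}$ under some $Q_\omega$.

We now encode $\omega$ in the first marginal. By the Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), there are $2^K$ binary words of length $8K$, any two of which differ in at least $K$ places. Assign one word to each $\omega$, and divide $[0,1]$ into $8K$ equal cells. Let $h_\omega=1$ on the cells marked 0, and let $h_\omega=1\pm1/(16K)$ on the two halves of each cell marked 1.

Transform the first axis increasingly so that its density becomes $h_\omega$, and call the resulting law $P_\omega$. The $h_\omega$ have uniformly bounded variation, and the lengths of the curves are unchanged. So the $P_\omega$ are $V$-regular for a fixed $V$. Invariant rules have the same excess risk under $P_\omega$ as under $Q_\omega$.

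The squared Hellinger distances between the $h_\omega$ are at least an absolute constant times $K^{-2}$. Maximum likelihood therefore identifies $\omega$ from the first coordinates with error probability at most $2^K\exp(-c'n/K^2)$, where $c'>0$ is absolute. For small $\sigma$ this is at most $2^{-K}$. The required rule applies the Bayes rule of the law so identified. □

**5. An asymptotically best invariant rule.** Among all rules none is best everywhere, since at each $P$ the rule $T_B$ has no excess risk at all. Among invariant rules the situation is different. Knowledge of $P$ still leaves an excess risk of order $n^{-2/3}$, and for smooth problems the cost of not knowing $P$ is of smaller order.

Put $r=6d+1$. Call a law on the unit cube *piecewise smooth* if its density $p(x,y)$ equals $g_y^+(x)$ where $u(x)>0$ and $g_y^-(x)$ elsewhere. Here the five functions $g_y^\pm,u$ are $C^r$ on the closed cube, and the volume of $\{|u|\le\varepsilon\}$ is $O(\varepsilon)$.

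(5.01) THEOREM. *For each $d\ge2$ there is one sequence of invariant rules $T^\circ$ with the following property. Let $P$ be regular and piecewise smooth, with a gap and an oblique edge. Then, with $m=\lceil n/\log n\rceil$,*
$$e_n(T^\circ,P)\le(1+o(1))\,e^*_{n-m}(P),$$
*and*
$$\frac1L\sum_{n\le L}\frac{e_n(T^\circ,P)}{e_n^*(P)}\to1\qquad\text{as }L\to\infty.$$

Each ratio is at least 1, so the ratios tend to 1 outside a set of sample sizes of density zero. By invariance, the conclusions hold also for every $P^\phi$.

PROOF. We may suppose $n\ge3$. Let $\mathcal S_K$ consist of the piecewise smooth laws whose $C^r$ norms and volume constant are at most the integer $K$. Two members whose five functions agree within $\varepsilon$ are within $C_K\varepsilon$ in $L^1$. A ball of $C^r$ has uniform $\varepsilon$-nets whose cardinality has logarithm $O(\varepsilon^{-d/r})$ (van der Vaart and Wellner (1996), Theorem 2.7.1). So $\mathcal S_K$ contains an $n^{-2}$-net in $L^1$ with at most $\exp(C_Kn^{2d/r})$ members, where $C_K$ depends on $K$ and $d$.

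For each member $Q$ of each net, choose an invariant rule $T_Q$ with $e_{n-m}(T_Q,Q)\le e^*_{n-m}(Q)+1/n$. Divide the weight $2^{-K}$ equally over the $K$th net. Define $T^\circ$ as in (2.03), using these weights and the forecasts of the $T_Q$ trained on the first $n-m$ observations. This rule is invariant.

Our $P$ lies in some $\mathcal S_K$. Let $Q$ be a member of its net within $n^{-2}$ of $P$. The error probability of any rule for at most $n$ observations differs by at most $1/n$ under $P$ and $Q$. Hence $e_{n-m}(T_Q,P)\le e^*_{n-m}(P)+3/n$. Apply (2.06) with $J$ the index of $Q$, with $\theta$ the gap, and with $\varepsilon=1/\log n$. This gives
$$e_n(T^\circ,P)\le(1+1/\log n)\,e^*_{n-m}(P)+O(n^{2d/r-1}\log^2n).$$
The last term is $o(n^{-2/3})$ because $2d/r<\frac13$. The first assertion follows from (4.02).

For the second, note that $e_n^*$ is nonincreasing, since a rule may ignore an observation. With $k=\lceil2L/\log L\rceil$, telescoping and (1.05) give
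$$\sum_{L\le n<2L}(e^*_{n-k}-e_n^*)\le k\,e^*_{L-k}=o(L^{1/3}).$$
In this range $m\le k$, and $e_n^*$ is at least a constant times $L^{-2/3}$. So the ratios over $L\le n<2L$ sum to $L+o(L)$. Adding over dyadic blocks completes the proof. □

**6. Extensions.** The consistency for all distributions that Gordon and Olshen obtained need not be given up. Take any invariant rule that is consistent for every $P$, and add it to the pooled forecasts with half the total weight. The preceding bounds change only in their constants. Provided that $m$ and $n-m$ tend to infinity, Lemma (2.06), with $\theta\to0$ slowly, shows that the pooled rule is also consistent for every $P$.

Rates, on the other hand, require some restriction such as (1.02). If $X$ is uniform and $Y$ is the parity of $\lfloor KX_1\rfloor$, then for fixed $n$ the labels become independent fair coins, independent of the ranks, as $K\to\infty$. Thus $e_n^*(P)\to\frac12$, although the Bayes risk is zero.

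The argument applies also to regression. Let $Y$ take values in $[0,1]$, let $(X,Y)$ have a density with respect to the product of Lebesgue measure and some $\sigma$-finite measure, and define regularity as before. Section 3 and Lemma (2.05) are unchanged. In place of (2.02), average the forecasts with weights proportional to $\pi_k\exp\{-\frac12\sum_{s<t}(f_{ks}-Y_s)^2\}$. Because $f\mapsto\exp\{-(f-y)^2/2\}$ is concave on $[0,1]$, the usual exponential weights argument gives, for every $k$,
$$\sum_t(p_t-Y_t)^2\le\sum_t(f_{kt}-Y_t)^2+2\log(1/\pi_k).$$
Put $k=J$ and take expectations. Averaging over the auxiliary randomness can only reduce squared error. So every estimator $T$ of $\eta(x)=E(Y\mid X=x)$ with values in $[0,1]$, based on $n-m$ observations, has an invariant counterpart based on $n$ observations such that
$$E(T^*-\eta)^2\le E(T-\eta)^2+C\,dVn^{1/3}/m$$
for all $V$-regular laws. No gap is needed, and the leading constant is 1.

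The order $n^{-2/3}$, obtained when $m$ is proportional to $n$, is again sharp. For binary $Y$ with gap $\theta$, thresholding an invariant estimator at ½ gives an invariant rule whose excess risk is at most $4/\theta$ times the mean squared error. Theorem (4.02) then applies at every regular law with a gap and an oblique edge.

We have not shown that $n^{2/3}e_n^*(P)$ converges. Convergence would remove the averaging over $n$ from (5.01). Nor do we know for which rules $T$ the bound (1.04) can be attained by an invariant rule that is cheap to compute.

## REFERENCES

ANDERSON, T. W. (1966). Some nonparametric multivariate procedures based on statistically equivalent blocks. In *Multivariate Analysis* (P. R. Krishnaiah, ed.) 5–27. Academic Press, New York.

BELL, C. B. and DOKSUM, K. A. (1965). Some new distribution-free statistics. *Ann. Math. Statist.* **36** 203–214.

BREIMAN, L. and FRIEDMAN, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* **80** 580–598.

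CHATTERJEE, S. and GOSWAMI, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.* **49** 2531–2551.

DEVROYE, L., GYÖRFI, L. and LUGOSI, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

FRIEDMAN, J. H. (1977). A recursive partitioning decision rule for nonparametric classification. *IEEE Trans. Computers* **C-26** 404–408.

GAILLARD, P., STOLTZ, G. and VAN ERVEN, T. (2014). A second-order bound with excess losses. *Proc. 27th Conference on Learning Theory.*

GORDON, L. and OLSHEN, R. A. (1978). Asymptotically efficient solutions to the classification problem. *Ann. Statist.* **6** 515–533.

HALLIN, M. and WERKER, B. J. M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. *Bernoulli* **9** 137–165.

HARSHA, P., JAIN, R., MCALLESTER, D. and RADHAKRISHNAN, J. (2010). The communication complexity of correlation. *IEEE Trans. Information Theory* **56** 438–449.

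HOFF, P. D., NIU, X. and WELLNER, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* **20** 604–622.

KOOLEN, W. M., GRÜNWALD, P. and VAN ERVEN, T. (2016). Combining adversarial guarantees and stochastic fast rates in online learning. *Advances in Neural Information Processing Systems* **29**.

KOOLEN, W. M. and VAN ERVEN, T. (2015). Second-order quantile methods for experts and combinatorial games. *Proc. 28th Conference on Learning Theory.*

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

LI, C. T. and EL GAMAL, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Information Theory* **64** 6967–6978.

MASSART, P. and NÉDÉLEC, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* **34** 2326–2366.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

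VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

XU, Z., GHOSH, S. and TAN, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

YU, Q. and CHOW, M. (1991). Minimaxity of the empirical distribution function in invariant estimation. *Ann. Statist.* **19** 935–951.

ZHAO, Y. and WEGKAMP, M. (2014). Semiparametric Gaussian copula classification. arXiv:1411.2944.
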